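\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ran}{ran}

\title{A gap-free Kato--Temple inequality and sharp concentration\\ of the signal eigenvalues of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
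We bound the difference between an eigenvalue of a random graph's adjacency matrix and the matching eigenvalue of its edge probability matrix. Suppose that edges are independent, with probabilities at most $p$ and expected degrees at most $\Delta$. For every model eigenvalue above a large multiple of $\sqrt{\Delta}+\log n$, the difference consists of a deterministic shift, a fluctuation with variance at most $(2+\delta)p$ and corresponding Gaussian tails, and a remainder of order $p\log^{3/2}n$. The constant $2$ is optimal. Nothing is assumed about rank, eigengaps, multiplicities or the index of the eigenvalue. This sharpens the Kato--Temple bounds of Cape, Tang and Priebe, in which the random error is of order at least one and grows with the number of signal eigenvalues.
\end{abstract}

\section{Introduction}
\subsection{Overview}
The large eigenvalues of an adjacency matrix are among the simplest statistics that reflect the structure of a network. Using them for inference requires knowing how far they lie from their model counterparts, and how much of this distance is random.

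We study these questions in the inhomogeneous Erd\H{o}s--R\'enyi model (IERM), in which the adjacency matrix $A$ has independent entries up to symmetry and mean $P$. Write $p$ for the largest entry of $P$ and $\Delta$ for its largest row sum. Cape, Tang and Priebe \cite{CTP} adapted the Kato--Temple inequality \cite{Kato} to this model. Their Theorem 3.3 treats a cluster of $d$ eigenvalues, conditionally on its separation from the rest of the spectrum. Their unconditional Theorem 3.7 assumes that $\Delta\gg\log^4 n$, that $P$ has $d$ singular values of order $\Delta$, and that a gap of order $\Delta$ lies below them. It shows that each of these singular values moves by at most $c_{k,d}\log^{\delta}n$ with high probability.

Our Theorem \ref{thm:main} applies to every $P$ and to every $k$ for which $\lambda=|\lambda_k(P)|$ exceeds a large multiple of $\sqrt\Delta+\log n$. It gives a deterministic number $b_k$ such that, for $t\le2\sqrt{\log n}$ and with probability at least $1-3e^{-t^2/2}$,
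\[
|\lambda_k(A)-\lambda_k(P)-b_k|\le t\sqrt{(2+\delta)p}+O(p\log^{3/2}n),
\qquad
|b_k|=O\Big(\frac{\Delta}{\lambda}\big(1+\sqrt{p\log 2d}\,\big)\Big).
\]
Here $d$ counts the eigenvalues of $P$ within $\lambda/2$ of $\lambda_k(P)$. Thus there is no gap condition and no conditioning, and signals of order $\sqrt\Delta$ are allowed. The random error has scale $\sqrt p$, which is polynomially small in sparse graphs, and it does not depend on $k$ or $d$.

For eigenvalues of order $\Delta$ it suffices that $\Delta\ge K\log n$, and the remainder is then at most $\delta p$ (Corollary \ref{cor:strong}). In that regime both the order of the shift and the leading constant in the variance are best possible (Example \ref{ex:sharp}).

\subsection{Inhomogeneous random graphs}
Bounds on $|\lambda_k(A)-\lambda_k(P)|$ that improve on Weyl's inequality were also obtained by O'Rourke, Vu and Wang \cite{OVW} for low rank, and by Eldridge, Belkin and Wang \cite{EBW} under a gap condition. Their errors are at least of order one. The free probability bounds of \cite{BCSvH} allow an arbitrary mean, but their errors do not tend to zero for Bernoulli entries.

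For symmetric matrices with independent bounded entries, Alon, Krivelevich and Vu \cite{AKV} showed that $\lambda_k$ fluctuates by $O(k)$ and conjectured that the dependence on $k$ is unnecessary. Meckes \cite{Meckes} obtained $O(\sqrt k)$. An inequality that holds for all eigenvalues of all models cannot go below order one, even as $p\to0$ (Example \ref{ex:star}).

The scale $\sqrt p$ is known in special cases. For the largest eigenvalue of $G(n,p)$, F\"uredi and Koml\'os \cite{FK} proved a normal limit with variance $2p(1-p)$, which was extended to sparse graphs in \cite{EKYY}. Lugosi, Mendelson and Zhivotovskiy \cite{LMZ} proved $\Var\|A\|\le Cp$ for $np\ge C\log^3n$, and Lei \cite{Lei} refined their result on the spectral norm. Limit theorems for outliers are available when the mean has low rank and the spikes are separated \cite{ACT,CCH,FFHL,BCH}. We know of no earlier bound on this scale that is uniform in the index and permits arbitrary rank and arbitrarily close eigenvalues.

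Our proof follows \cite{LMZ} in combining delocalization with the entropy method. That argument uses the convexity of $\lambda_1$, which is not available for $\lambda_k$. We replace $\lambda_k$ by a Fermi--Dirac quantile of the spectrum, the chemical potential of statistical mechanics. The effect of one edge on this quantile is controlled by a Kato--Temple inequality for the total motion of the eigenvalues in a window (Proposition \ref{prop:KT}), a relative of the quadratic residual bounds in \cite{Mathias,LiLi}. We also borrow the leave-one-out method \cite{AFWZ,Lei}, the resolvent identities used for local laws \cite{ESY}, and the Fourier approach to small ball probabilities \cite{Halasz}. The bound on $b_k$ comes from a variational argument close to those in \cite{OVW,EBW}.

\subsection{Organization}
Section \ref{sec:setup} fixes notation and states the published inequalities that we use. Section \ref{sec:results} contains the results and examples, and Section \ref{sec:app} gives an application to change-point detection. Proofs are in Section \ref{sec:proofs}.

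\section{Setup and notation}\label{sec:setup}
Let $n\ge3$ and let $P\in[0,1]^{n\times n}$ be symmetric. The symmetric matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$. Graphs without loops correspond to $P_{ii}=0$. Put $E=A-P$, $q_{ij}=P_{ij}(1-P_{ij})$, and
\[
p=\max_{i,j}P_{ij},\qquad q=\max_{i,j}q_{ij}\le\min\{p,\tfrac14\},\qquad \Delta=\max_i\sum_jP_{ij}.
\]
Unlike \cite{CTP}, we list eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and singular values $\sigma_1\ge\dots\ge\sigma_n$ in decreasing order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the trace norm, and $\ee_i$ for the coordinate vectors. Functions of symmetric matrices, including indicators, are defined spectrally. The letter $C$ denotes an absolute constant that may change from line to line.

Besides standard facts on Gaussian concentration and entropy \cite{BLM}, we use three inequalities.
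\begin{enumerate}
\item[(I)] \cite[Corollary 3.12 and Remark 3.13]{BvH} For $u>0$, $\Prob[\|E\|>C(\sqrt\Delta+\sqrt u)]\le ne^{-u}$. In particular $\Ex\|E\|^2\le C(\Delta+\log n)$.
\item[(II)] (Talagrand's inequality for empirical processes \cite{Massart}, applied to a norm.) Let $B_j\sim\mathrm{Bernoulli}(P_j)$ be independent, with $P_j\le p$ and $\sum_jP_j\le\Delta$. Let $Y$ be a fixed complex matrix whose columns $y_j$ have norm at most $\rho$. With probability at least $1-e^{-u}$,
\[
\Big\|\sum_j(B_j-P_j)y_j\Big\|\le C\big((\sqrt\Delta+u)\rho+\sqrt{pu}\,\|Y\|\big).
\]
\item[(III)] \cite[Theorem 6.1.1]{Tropp} For independent centered symmetric $d\times d$ matrices $Z_a$ of norm at most $\rho$,
$\Ex\|\sum_aZ_a\|\le(2\|\sum_a\Ex Z_a^2\|\log2d)^{1/2}+\frac\rho3\log2d$.
\end{enumerate}

\section{Results}\label{sec:results}
\subsection{Results for random graphs}

\begin{theorem}[IERM eigenvalue perturbation, sharp form]\label{thm:main}
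For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $k\in[n]$, $\lambda=|\lambda_k(P)|$ and $L\ge\log n$, and suppose that
\begin{equation}\label{eq:hyp}
\lambda\ge C_\delta(\sqrt\Delta+L).
\end{equation}
Define
\[
b_k=\Ex\lambda_k(A)-\lambda_k(P),\qquad v=2q+\delta p,\qquad
\varepsilon=\frac{p\Delta L}{\lambda^2}\min\Big\{\sqrt L,\frac\Delta\lambda\Big\}.
\]
\begin{enumerate}
\item[(a)] We have $\sqrt{\Var\lambda_k(A)}\le\sqrt v+C_\delta\varepsilon$, and for $0\le t\le2\sqrt L$,
\[
\Prob\big[\,|\lambda_k(A)-\lambda_k(P)-b_k|>t\sqrt v+C_\delta\varepsilon\,\big]\le3e^{-t^2/2}.
\]
\item[(b)] Let $0<g\le\lambda/2$, and let $d$ be the number of eigenvalues of $P$ within distance $g$ of $\lambda_k(P)$. Then
\[
|b_k|\le C\Big(\frac\Delta g+\sqrt{p\,\min\{d,\Delta^2/\lambda^2\}\log2d}\,\Big).
\]
\end{enumerate}
Both statements also hold with singular values in place of eigenvalues throughout.
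\end{theorem}

The number $g$ is a free parameter, and $P$ need not have a gap of that size. The next corollary specializes the theorem to the setting of \cite[Theorem 3.7]{CTP}, with the gap hypothesis removed.

\begin{corollary}[Singular values of order $\Delta$]\label{cor:strong}
For $c,\delta\in(0,1)$ there is $K=K(c,\delta)$ such that the following holds. Suppose that $\Delta\ge K\log n$ and $\sigma_k(P)\ge c\Delta$. Let $d$ be the number of singular values of $P$ that are at least $c\Delta/2$. Then $b_k=\Ex\sigma_k(A)-\sigma_k(P)$ satisfies $|b_k|\le K(1+\sqrt{p\log2d})$, and for $0\le t\le\sqrt{\Delta/K}$,
\[
\Prob\big[\,|\sigma_k(A)-\sigma_k(P)-b_k|>t\sqrt{2q+\delta p}+\delta p\,\big]\le3e^{-t^2/2}.
\]
\end{corollary}

\begin{corollary}[Sharp variance bound]\label{cor:var}
Consider any sequence of models and indices for which $\lambda=|\lambda_k(P)|$ satisfies $\lambda/(\sqrt\Delta+\log n)\to\infty$. Suppose that at least one of
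\[
p=O(\log^{-3}n),\qquad \Delta\log^{3/2}n=o(\lambda^2),\qquad \Delta=O(\lambda)
\]
holds. Then $\Var\lambda_k(A)\le2q+o(p)$.
\end{corollary}

\begin{remark}
Consider a cluster of $d$ eigenvalues at distance $g\le\lambda/2$ from the rest of the spectrum. At the top of the cluster, the upper bound in \cite[Theorem 3.3]{CTP} contains terms of order $d\|E\|^2/g+d^2t$, and its failure probability is bounded by $d(d+1)e^{-t^2}$. For a cluster of width $O(g)$, Theorem \ref{thm:main} replaces these terms by a deterministic shift of order $\Delta/g+\sqrt{pd\log2d}$. The prefactor in the probability becomes $3$. Since $2q\le1/2$, the Gaussian exponent is at least as good as in \cite{CTP} up to the arbitrarily small $\delta$, and it is larger by a factor of order $1/p$ in sparse graphs.
\end{remark}

\begin{remark}[Limitations]
The conditional theorem of \cite{CTP} has explicit constants and does not require \eqref{eq:hyp}, so it is not formally contained in ours. We do not treat dependent noise. The term $\sqrt\Delta$ in \eqref{eq:hyp} is necessary, but we do not claim that the term $\log n$ is optimal. Our remainder $\varepsilon$ can exceed $\sqrt p$, by at most a factor $\log^{3/2}n$ when $L=\log n$, if the graph is nearly dense and the signal is near the threshold.
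\end{remark}

\subsection{Results for matrix perturbation theory}
The Kato--Temple inequality bounds the motion of an isolated eigenvalue by a first-order term plus a squared residual divided by a gap. The following deterministic inequality has the same form. It does not require a gap, because it bounds the total motion of all eigenvalues in a window.

\begin{proposition}[Gap-free Kato--Temple inequality]\label{prop:KT}
Let $X$ and $V$ be real symmetric matrices. Let $x\in\R$, $\eta>0$, $M\ge1$ and $w=M\eta$, and put
\[
\Pi=\mathbf 1\{|X-x|\le w+\eta\},\qquad R=(w+|X-x|)^{-1}.
\]
Suppose that $\|R^{1/2}VR^{1/2}\|\le1/(6M)$. Then $|\lambda_a(X+V)-\lambda_a(X)|\le\eta$ whenever $|\lambda_a(X)-x|\le w$, and
\[
\sum_{a:\,|\lambda_a(X)-x|\le w}|\lambda_a(X+V)-\lambda_a(X)|\le\|\Pi V\Pi\|_1+12M\tr(\Pi VRV\Pi).
\]
\end{proposition}

\begin{remark}[Rectangular matrices]
The Hermitian dilation of an $m\times n$ matrix with independent Bernoulli entries is an IERM adjacency matrix on $m+n$ vertices. Theorem \ref{thm:main} therefore applies to the singular values of such matrices, with $\Delta$ equal to the largest row or column sum of the mean.
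\end{remark}

\subsection{Three illustrative examples}

\begin{example}[Sharpness]\label{ex:sharp}
Let the graph be a disjoint union of $d$ copies of $G(m,p)$, with loops allowed. Fix $d$ and $p\le1/2$, and let $m\to\infty$. By \cite{FK},
\[
\lambda_1(A)-\lambda_1(P)\ \Longrightarrow\ 1-p+\sqrt{2q}\,\max_{r\le d}\zeta_r,
\]
where the $\zeta_r$ are independent standard normal variables. The case $d=1$ shows that $2q$ cannot be replaced by a smaller multiple of $q$ in Theorem \ref{thm:main}. The variances are bounded, so the means converge as well. Hence $b_1$ tends to a limit of order $1+\sqrt{p\log2d}$, which matches Corollary \ref{cor:strong}.
\end{example}

\begin{example}[The threshold $\sqrt\Delta$]\label{ex:star}
Let $p=N^{-1/2}$. Join one vertex to each of $N$ others with probability $p$, and add a disjoint copy of $G(m,p)$, with loops allowed, where $m=\lceil N^{3/4}/2\rceil$. Then $\Delta=N^{1/2}$ and $\lambda_1(P)=mp\ge\sqrt\Delta/2$. By (I), the second component has norm $(\frac12+o(1))N^{1/4}$ with high probability. The star has norm $\sqrt{\mathrm{Bin}(N,p)}$, so $\lambda_1(A)-N^{1/4}$ converges in law to a normal variable with variance $1/4$. The fluctuation is of order one, although $p\to0$ and $\varepsilon\to0$ for $L=\log n$.
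\end{example}

\begin{example}[Many blocks]
Take a stochastic block model with $d$ equal blocks, with edge probability $p=n^{-1/2}$ within blocks and $p/2$ between them. The eigenvalue $np/(2d)$ has multiplicity $d-1$. Theorem \ref{thm:main} applies up to $d=cn^{1/4}$ for a small constant $c$. It shows that each corresponding eigenvalue of $A$ has shift $O(d)$ and standard deviation $O(n^{-1/4})$. At the ends of this cluster, the two-sided bound of \cite{CTP} is of order $d^2$, and \cite{Meckes} gives fluctuations $O(\sqrt d)$ for the last index.
\end{example}

\section{Applications to graph inference}\label{sec:app}
Let $A$ and $A'$ be independent graphs observed at consecutive times. We wish to test whether they have the same edge probability matrix, up to a relabeling of the vertices. Under this null hypothesis the shifts $b_k$ cancel, so they need not be known.

Fix a level $\alpha\in(0,1)$ and a set $\mathcal K$ of indices that satisfy \eqref{eq:hyp} with $L=\log(6n/\alpha)$. Let $v$ and $\varepsilon$ be upper bounds for the quantities in Theorem \ref{thm:main} over $k\in\mathcal K$. Reject when
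\[
\max_{k\in\mathcal K}|\lambda_k(A)-\lambda_k(A')|>\tau:=2\sqrt{2v\log(6|\mathcal K|/\alpha)}+2C_\delta\varepsilon .
\]
By Theorem \ref{thm:main}(a) and a union bound, this test has level $\alpha$. If both models satisfy these conditions and $|\Ex\lambda_k(A)-\Ex\lambda_k(A')|>2\tau$ for some $k\in\mathcal K$, its power is at least $1-\alpha$. For sparse graphs and fixed $\alpha$, the threshold is of order $\sqrt{p\log2|\mathcal K|}$, whereas thresholds derived from \cite{CTP} are at least of order one.

\section{Appendix}\label{sec:proofs}
\subsection{Proof of Proposition \ref{prop:KT}}
We may assume that $x=0$. The hypothesis says that $\pm V\preceq(w+|X|)/(6M)$. The functions $s\mapsto s\pm(w+|s|)/(6M)$ are increasing, so
\[
|\lambda_a(X+V)-\lambda_a(X)|\le\frac{w+|\lambda_a(X)|}{6M}.
\]
This proves the first claim.

Let $\Pi_+=\mathbf 1\{X>w+\eta\}$ have rank $r$. For $s>w+\eta$ we have $s-w\ge(w+s)/(3M)$. Hence, for $y\in\ran\Pi$ and $z\in\ran\Pi_+$,
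\begin{align*}
\langle(X+V)z,z\rangle&\ge w\|z\|^2+\tfrac1{6M}\langle R^{-1}z,z\rangle,\\
2|\langle Vy,z\rangle|&\le\tfrac1{6M}\langle R^{-1}z,z\rangle+6M\langle RVy,Vy\rangle.
\end{align*}
Put $Q=(\Pi V\Pi)_-+6M\,\Pi VRV\Pi\succeq0$, where the subscript denotes the negative part. Since $\langle Xy,z\rangle=0$,
\begin{equation}\label{eq:form}
\langle(X+V)(y+z),y+z\rangle\ge\langle(X-Q)y,y\rangle+w\|z\|^2 .
\end{equation}
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $X-Q$ on $\ran\Pi$. The numbers $\lambda_{r+b}(X)-\nu_b$ are nonnegative and sum to $\tr Q$. Apply \eqref{eq:form} on the span of $\ran\Pi_+$ and the top $b$ eigenvectors of $X-Q$ in $\ran\Pi$. The max-min principle gives $\lambda_{r+b}(X+V)\ge\min\{w,\nu_b\}$, which equals $\nu_b$ when $\lambda_{r+b}(X)\le w$.

Thus the total downward motion of the eigenvalues in $[-w,w]$ is at most $\tr Q$. The same argument for $(-X,-V)$ bounds their upward motion, with $(\Pi V\Pi)_+$ in place of $(\Pi V\Pi)_-$. Adding the two bounds completes the proof. \qed

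\subsection{Proof of Theorem \ref{thm:main}(a)}
Let $\phi$ be one of the maps $s\mapsto s$, $s\mapsto-s$, $s\mapsto|s|$, and let $\xi(X)$ be the $k$th largest of the numbers $\phi(\lambda_a(X))$. After reindexing in the second case, it suffices to treat $\xi(A)$ with $\lambda=\xi(P)>0$. This covers eigenvalues of either sign as well as singular values.

We will choose an integer $M$, then $\kappa\ge M$, and then $C_\delta$, each sufficiently large in terms of $\delta$ and the earlier choices. Constants denoted by $C$ do not depend on them. Set
\[
u=300L,\quad\mu=\frac{p\Delta}{\lambda^2},\quad w=\kappa\mu\min\Big\{\sqrt L,\frac\Delta\lambda\Big\},\quad\eta=\frac wM,\quad T=Mw .
\]
Since $\lambda\le\|P\|\le\Delta\le np$, hypothesis \eqref{eq:hyp} gives
\begin{equation}\label{eq:par}
\max\{u,C_\delta\}\le\lambda\le\Delta\le n,\qquad \frac1n\le\mu\le p,\qquad \kappa\mu\le w\le\frac\lambda{100},\qquad wL=\kappa\varepsilon .
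\end{equation}

For a symmetric matrix $X$, let $X^{(i)}$ be obtained by setting row and column $i$ to zero. Put $G=(z-X)^{-1}$ and $G^{(i)}=(z-X^{(i)})^{-1}$. Whenever these exist, the Schur complement formula gives
\begin{equation}\label{eq:schur}
G\ee_i=G_{ii}\Big(\ee_i+\sum_{j\ne i}X_{ij}G^{(i)}\ee_j\Big),\qquad
G^{(i)}\ee_j=G\ee_j-\frac{G_{ij}}{G_{ii}}G\ee_i\quad(j\ne i),
\end{equation}
and the sum in the first identity is orthogonal to $\ee_i$.

\subsubsection{Delocalization of the signal subspace}

\begin{lemma}\label{lem:deloc}
Let $\Pi_*=\mathbf 1\{|A|\ge\lambda/4\}$. With probability at least $1-2n^2e^{-u}$, we have $\|E\|\le\lambda/32$ and $\max_i\|\Pi_*\ee_i\|^2\le C\mu$. The same holds for each $A^{(i)}$ in place of $A$.
\end{lemma}

\begin{proof}
We use only \eqref{eq:hyp}, \eqref{eq:par} and the upper bounds $p$ and $\Delta$ on the entries and row sums of $P$. The statement for $A^{(i)}$ will therefore follow from the same proof.

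Put $r=\lambda/8$ and $D=P(\lambda+|P|)^{-1}$. Then $\|D\|\le1$ and $\|D\ee_i\|^2\le\|P\ee_i\|^2/\lambda^2\le\mu$. By (I), $\|E\|\le r/4$ except with probability $ne^{-u}$.

Fix $z$ with $|z|=r$, and write $H=(z-E)^{-1}$, $H^{(i)}=(z-E^{(i)})^{-1}$ and $m=\max_j\|DH\ee_j\|$. If $\|E\|\le r/4$, then $\|H\|,\|H^{(i)}\|\le4/(3r)$ and $\|H-z^{-1}\|\le1/(3r)$. Hence $|H_{ij}/H_{ii}|\le1/2$ for $j\ne i$, and \eqref{eq:schur} gives $\|DH^{(i)}\ee_j\|\le3m/2$.

Row $i$ of $E$ is independent of $E^{(i)}$. On the event $\|E^{(i)}\|\le r/4$, apply (II) conditionally on $E^{(i)}$ to the vectors $DH^{(i)}\ee_j$, $j\ne i$. Do this for every $i$ and for $n$ equally spaced points $z$ on the circle. Outside an event of total probability $2n^2e^{-u}$, the first identity in \eqref{eq:schur} yields
\[
m\le\frac C\lambda\Big(\sqrt\mu+(\sqrt\Delta+u)m+\frac{\sqrt{pu}}\lambda\Big)
\]
at each of these points. By \eqref{eq:hyp} the coefficient of $m$ on the right is at most $1/2$. Also $pu/\lambda^2\le\mu$. Thus $m\le C\sqrt\mu/\lambda$. Between adjacent points $H$ changes in norm by at most $C/(n\lambda)$, so this bound holds on the whole circle. Cauchy's formula now gives
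\begin{equation}\label{eq:powers}
\|DE^\ell\ee_i\|\le C\sqrt\mu\,(\lambda/8)^\ell\qquad(\ell\ge0,\ i\in[n]).
\end{equation}

Let $J$ be the inverse of $A$ on $\ran\Pi_*$, extended by zero. Then $\|J\|\le4/\lambda$ and $\Pi_*=JP+J\Pi_*E$. Iterating,
\[
\Pi_*=\sum_{\ell\ge0}J^{\ell+1}PE^\ell=\sum_{\ell\ge0}J^\ell\,J(\lambda+|P|)\,DE^\ell .
\]
Here $\|J|P|\|=\|JP\|\le1+\|J\|\|E\|\le2$, so $\|J(\lambda+|P|)\|\le6$. Summing with \eqref{eq:powers} proves the lemma.
\end{proof}

\subsubsection{The residual term}
For real $x$, let $\Pi^x$ and $R^x$ be the matrices of Proposition \ref{prop:KT} for $X=A$. If $|x|\ge\lambda/3$, then $\Pi^x\preceq\Pi_*$, and every eigenvalue of modulus below $\lambda/4$ is at distance at least $\lambda/12$ from $x$. On the event of Lemma \ref{lem:deloc} we therefore have
\begin{equation}\label{eq:small}
\Pi^x_{ii}\le C\mu,\qquad R^x_{ii}\le\frac{C\mu}w+\frac{12}\lambda\le\frac1{12M}\qquad(|x|\ge\lambda/3,\ i\in[n]).
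\end{equation}
For weak signals this pointwise bound is not enough. We also need the fact that a vertex coupled to many eigenvectors near $x$ carries little spectral weight near $x$. It rests on a lower tail estimate.

\begin{lemma}\label{lem:ball}
Let $B_j\sim\mathrm{Bernoulli}(P_j)$ be independent with $P_j\le p$. Let $Y$ be a fixed complex matrix whose columns $y_j$ have norm at most $\rho$. Put $S=\|\sum_jB_jy_j\|^2$ and $U=\sum_jP_j(1-P_j)\|y_j\|^2$. With probability at least $1-3e^{-u}$,
\[
U\le32S+32u(\rho^2+p\|Y\|^2).
\]
\end{lemma}

\begin{proof}
We may assume that $Y\ne0$, and we regard the $y_j$ as real vectors of twice the dimension. Let $s=(\rho^2+p\|Y\|^2)^{-1}$ and $q_j=P_j(1-P_j)$, and let $\zeta$ be a standard Gaussian vector. We have $|\Ex e^{\mathrm i\gamma B_j}|\le\exp(-q_j(1-\cos\gamma))$ for real $\gamma$. Hence
\[
\Ex e^{-sS}=\Ex\exp\Big(\mathrm i\sqrt{2s}\sum_jB_j\langle\zeta,y_j\rangle\Big)\le\Ex e^{-\Psi(\zeta)^2},
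\qquad
\Psi(\zeta)^2=2\sum_jq_j\sin^2\big(\sqrt{s/2}\,\langle\zeta,y_j\rangle\big).
\]
The function $\Psi\ge0$ is $1$-Lipschitz because $sp\|Y\|^2\le1$. Since $s\rho^2\le1$, we also have $\Ex\Psi^2=\sum_jq_j(1-e^{-s\|y_j\|^2})\ge sU/2$. The Gaussian Poincar\'e inequality gives $(\Ex\Psi)^2\ge sU/2-1$, and Gaussian concentration gives $\Prob[\Psi\le\frac12\Ex\Psi]\le e^{-(\Ex\Psi)^2/8}$. Therefore
\[
\Ex e^{-sS}\le2e^{-(\Ex\Psi)^2/8}\le3e^{-sU/16},
\]
and Markov's inequality yields $\Prob[S\le U/32]\le3e^{-sU/32}$. This proves the claim when $sU\ge32u$. Otherwise the claim holds deterministically.
\end{proof}

Define the grid
\[
\mathcal Z=\{x\in\eta\Z:\ \lambda/2-2w\le\phi(x)\le2\lambda+2w\}.
\]
By \eqref{eq:par} it has at most $Cn^2$ points, each of modulus at least $\lambda/3$.

\begin{lemma}\label{lem:res}
There is an event $\mathcal G$ with $\Prob[\mathcal G^c]\le e^{-295L}$ on which the conclusions of Lemma \ref{lem:deloc} hold and
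\begin{equation}\label{eq:res}
\Pi^x_{ii}\sum_jq_{ij}(R^x_{jj})^2\le Cp\Big(\frac\Delta{\lambda^2}+\frac1{\kappa^2}\Big)\qquad(x\in\mathcal Z,\ i\in[n]).
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\mathcal Z$, let $G$ and $G^{(i)}$ be the resolvents of $A$ and $A^{(i)}$ at $x+\mathrm iw$. Put
\[
S=\Big\|\sum_{j\ne i}A_{ij}G^{(i)}\ee_j\Big\|^2,\qquad U=\sum_{j\ne i}q_{ij}\|G^{(i)}\ee_j\|^2 .
\]
Let $\mathcal G$ be the event that Lemma \ref{lem:deloc} holds for $A$ and all $A^{(i)}$, and that Lemma \ref{lem:ball}, applied conditionally on $A^{(i)}$ with $y_j=G^{(i)}\ee_j$ and $\rho=\max_{j\ne i}\|y_j\|$, holds for all $x$ and $i$. Then $\Prob[\mathcal G^c]\le n^5e^{-u}\le e^{-295L}$. We work on $\mathcal G$.

If $w=\kappa\mu\Delta/\lambda$, then by \eqref{eq:small} the left side of \eqref{eq:res} is at most
\[
C\mu\Delta\big(\mu^2/w^2+\lambda^{-2}\big)=Cp\big(\kappa^{-2}+\Delta^2/\lambda^4\big),
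\]
which suffices.

Now suppose that $w=\kappa\mu\sqrt L$. Splitting $R^x$ with $\Pi_*$ gives
\begin{equation}\label{eq:R}
R^x_{jj}\le\|\Pi_*\ee_j\|\,\|R^x\ee_j\|+12/\lambda\le C\sqrt\mu\,\|G\ee_j\|+12/\lambda .
\end{equation}
We have $w\|G\ee_i\|^2=|\operatorname{Im}G_{ii}|\le|G_{ii}|$, while \eqref{eq:schur} gives $\|G\ee_i\|^2=|G_{ii}|^2(1+S)$. Hence
\begin{equation}\label{eq:PiS}
\Pi^x_{ii}\le5w^2\|G\ee_i\|^2\le\frac5{1+S}.
\end{equation}
The second identity in \eqref{eq:schur} gives
\[
\sum_jq_{ij}\|G\ee_j\|^2\le2U+2p\frac{\|G\ee_i\|^4}{|G_{ii}|^2}+\frac p{w^2}\le2U+\frac{3p}{w^2}.
\]
Delocalization for $A^{(i)}$ shows that $\|G^{(i)}\ee_j\|^2\le C(\mu/w^2+\lambda^{-2})$. Also $\|G^{(i)}\|\le1/w$. So Lemma \ref{lem:ball} yields $U\le CS+CL(p/w^2+\lambda^{-2})$. Combining these bounds with \eqref{eq:small}, \eqref{eq:R} and \eqref{eq:PiS}, the left side of \eqref{eq:res} is at most
\[
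C\mu+C\mu^2L\Big(\frac p{w^2}+\frac1{\lambda^2}\Big)+\frac{C\mu\Delta}{\lambda^2}\le C\mu+\frac{Cp}{\kappa^2}.\qedhere
\]
\end{proof}

\subsubsection{A smoothed eigenvalue}
Let $F(s)=1/(1+e^{-s})$. For $y\in\R^n$, define $\theta(y)$ as the unique solution of
\[
\sum_aF\big((y_a-\theta)/T\big)=k-\tfrac12 .
\]
Let $y_{(k)}$ be the $k$th largest coordinate. Since $F(s)<e^s$ and $1-F(s)<e^{-s}$, the sum is below $k-\frac12$ at $y_{(k)}+T\log2n$ and above it at $y_{(k)}-T\log2n$. Thus
\begin{equation}\label{eq:close}
|\theta(y)-y_{(k)}|\le T\log2n .
\end{equation}
Implicit differentiation gives $\partial_a\theta=F'((y_a-\theta)/T)/N(y)$, where $N(y)=\sum_aF'((y_a-\theta)/T)$. In particular, $\theta$ is $1$-Lipschitz for the supremum norm. We have $F'\ge\frac12\min\{F,1-F\}$, and $k-\frac12$ is at distance $\frac12$ from the integers, so $N(y)\ge1/4$. Finally, $F'(s)\le e^{-|s|}$ and $|(\log F')'|\le1$.

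Let $\psi(s)$ be the point of $[\lambda/2,2\lambda]$ nearest to $\phi(s)$, and define
\[
\Theta(A)=\theta\big(\psi(\lambda_1(A)),\dots,\psi(\lambda_n(A))\big).
\]
On $\mathcal G$, Weyl's inequality gives $|\xi(A)-\lambda|\le\lambda/32$. Hence, by \eqref{eq:close},
\begin{equation}\label{eq:close2}
|\Theta(A)-\xi(A)|\le T\log2n\qquad\text{on }\mathcal G .
\end{equation}
For $i\le j$, let $A^{ij}$ be obtained from $A$ by flipping the pair $\{i,j\}$, and write $\nabla_{ij}Z=Z(A^{ij})-Z(A)$ for any function $Z$. Then $A^{ij}=A\pm V_{ij}$, where $V_{ij}=\ee_i\ee_j^\top+\ee_j\ee_i^\top$ for $i<j$ and $V_{ii}=\ee_i\ee_i^\top$.

\begin{lemma}\label{lem:grad}
On $\mathcal G$ we have $\max_{i\le j}|\nabla_{ij}\Theta|\le\eta$ and $\sum_{i\le j}q_{ij}(\nabla_{ij}\Theta)^2\le2q+\delta p/2$.
\end{lemma}

\begin{proof}
Write $\lambda_a=\lambda_a(A)$, $y_a=\psi(\lambda_a)$ and $y_a'=\psi(\lambda_a(A^{ij}))$. For $|x|\ge\lambda/3$, \eqref{eq:small} gives
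\[
\|(R^x)^{1/2}V_{ij}(R^x)^{1/2}\|\le2(R^x_{ii}R^x_{jj})^{1/2}\le1/(6M),
\]
so Proposition \ref{prop:KT} applies at $x$. Taking $x=\lambda_a$ shows that eigenvalues with $|\lambda_a|\ge\lambda/3$ move by at most $\eta$. The others move by at most $\|V_{ij}\|=1$ and have $y_a=y_a'=\lambda/2$. Thus $\|y-y'\|_\infty\le\eta$, which proves the first claim. Moreover, if $y_a\ne y_a'$, then $\phi(\lambda_a)\in[\lambda/2-\eta,2\lambda+\eta]$. In that case at least $2M$ points of $\mathcal Z$ lie within $w$ of $\lambda_a$.

Define the weight $\omega(s)=F'((\psi(s)-\theta(y))/T)/N(y)$. It satisfies $\sum_a\omega(\lambda_a)=1$, and $\log\omega$ is $(1/T)$-Lipschitz. Also $\omega(s)\le4e^{-|\psi(s)-\theta(y)|/T}$, and $|\psi-\phi|\le2w$ on $\mathcal Z$. Summing a geometric series gives $\sum_{x\in\mathcal Z}\omega(x)\le CM^2$. Put
\[
\pi_i=\frac1{2M}\sum_{x\in\mathcal Z}\omega(x)\Pi^x_{ii},\qquad
\Gamma_{ij}=\frac1{2M}\sum_{x\in\mathcal Z}\omega(x)\Pi^x_{ii}R^x_{jj}.
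\]
Each eigenvalue lies within $w+\eta$ of at most $2M+3$ grid points, so
\begin{equation}\label{eq:pi}
\sum_i\pi_i\le\frac{2M+3}{2M}\,e^{2/M}\le e^{4/M}.
\end{equation}

Along the segment from $y$ to $y'$, every argument of $F'$ changes by at most $2\eta/T$. Thus $\partial_a\theta\le e^{4/M^2}\omega(\lambda_a)$ on this segment, and
\[
|\nabla_{ij}\Theta|\le e^{4/M^2}\sum_a\omega(\lambda_a)|y_a'-y_a|
\le\frac{e^{5/M}}{2M}\sum_{x\in\mathcal Z}\omega(x)\sum_{a:\,|\lambda_a-x|\le w}|\lambda_a(A^{ij})-\lambda_a| .
\]
Let $c_{ij}=2$ for $i<j$ and $c_{ii}=1$. Then
\[
\|\Pi^xV_{ij}\Pi^x\|_1\le c_{ij}(\Pi^x_{ii}\Pi^x_{jj})^{1/2},\qquad
\tr(\Pi^xV_{ij}R^xV_{ij}\Pi^x)\le2(\Pi^x_{ii}R^x_{jj}+\Pi^x_{jj}R^x_{ii}).
\]
Proposition \ref{prop:KT} and the Cauchy--Schwarz inequality therefore give
\[
|\nabla_{ij}\Theta|\le e^{5/M}\big(c_{ij}\sqrt{\pi_i\pi_j}+24M(\Gamma_{ij}+\Gamma_{ji})\big).
\]
For the first term, $\sum_{i\le j}q_{ij}c_{ij}^2\pi_i\pi_j\le2q(\sum_i\pi_i)^2$. For the second, Cauchy--Schwarz and \eqref{eq:res} give
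\[
\sum_jq_{ij}\Gamma_{ij}^2\le\frac{\pi_i}{2M}\sum_{x\in\mathcal Z}\omega(x)\,\Pi^x_{ii}\sum_jq_{ij}(R^x_{jj})^2\le CM\pi_i\,p\Big(\frac\Delta{\lambda^2}+\frac1{\kappa^2}\Big).
\]
By \eqref{eq:pi} and the triangle inequality,
\[
\Big(\sum_{i\le j}q_{ij}(\nabla_{ij}\Theta)^2\Big)^{1/2}\le e^{9/M}\sqrt{2q}+CM^{3/2}\sqrt p\,\Big(\frac\Delta{\lambda^2}+\frac1{\kappa^2}\Big)^{1/2}.
\]
Recall that $q\le p$ and $\Delta/\lambda^2\le C_\delta^{-2}$. Choosing $M$, then $\kappa$, then $C_\delta$ large proves the second claim.
\end{proof}

\subsubsection{The entropy argument}
If $Z$ is a function of a single Bernoulli variable, the variational formula for entropy gives
\[
\Ent(e^Z)\le\Ex\big[e^Z(Z-\Ex Z)-e^Z+e^{\Ex Z}\big]\le\tfrac12e^{\max Z}\Var Z .
\]
By subadditivity of entropy, every function $Z$ of $A$ therefore satisfies
\begin{equation}\label{eq:ent}
\Ent(e^Z)\le\frac12\,\Ex\Big[e^Z\sum_{i\le j}q_{ij}(\nabla_{ij}Z)^2e^{|\nabla_{ij}Z|}\Big].
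\end{equation}

We truncate $\Theta$ in order to control the contribution of $\mathcal G^c$. Set
\[
\beta_0=\frac\delta{24\eta},\qquad\beta=\min\{\beta_0,4\sqrt{L/v}\},\qquad h=8\sqrt{vL}+\frac{32L}{\beta_0}.
\]
Then $\beta h\le64L$, and $h\le n^3$ by \eqref{eq:par}. Let $m$ be a median of $\Theta$, and let $\bar\Theta$ be the point of $[m-h,m+h]$ nearest to $\Theta$. Its increments are bounded in modulus by those of $\Theta$ and by $2h$.

Apply \eqref{eq:ent} to $Z=\gamma(\bar\Theta-m)$ with $|\gamma|\le\beta$. Use Lemma \ref{lem:grad} on $\mathcal G$, and note that $|Z|\le\beta h$ everywhere. This gives
\[
\frac{\Ent(e^Z)}{\Ex e^Z}\le\frac{\gamma^2}2\Big[\Big(2q+\frac{\delta p}2\Big)e^{\delta/24}+4n^2ph^2e^{4\beta h}\,\Prob[\mathcal G^c]\Big]\le\frac{\gamma^2v}2 .
\]
Indeed, the first term in the bracket is at most $2q+3\delta p/4$, and the second is at most $4pn^8e^{-39L}\le\delta p/4$. Herbst's argument yields
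\[
\log\Ex e^{\gamma(\bar\Theta-\Ex\bar\Theta)}\le\gamma^2v/2\qquad(|\gamma|\le\beta).
\]
In particular $\Var\bar\Theta\le v$. Markov's inequality with $|\gamma|=\min\{\beta_0,t/\sqrt v\}$ gives
\begin{equation}\label{eq:tail}
\Prob\big[\,|\bar\Theta-\Ex\bar\Theta|\ge t\sqrt v+t^2/\beta_0\,\big]\le2e^{-t^2/2}\qquad(0\le t\le4\sqrt L).
\end{equation}

At $t=4\sqrt L$, this says that $|\bar\Theta-\Ex\bar\Theta|<h/2$ except with probability $2e^{-8L}$. Since $m$ is also a median of $\bar\Theta$, we get $|m-\Ex\bar\Theta|<h/2$, and hence $\Prob[\Theta\ne\bar\Theta]\le2e^{-8L}$. By \eqref{eq:close2}, it follows that $|\xi(A)-\bar\Theta|\le T\log2n$ outside an event of probability $3e^{-8L}$. Both variables are always at most $n^2$ in modulus, and $T\ge1/n$. Therefore
\[
\big(\Ex|\xi(A)-\bar\Theta|^2\big)^{1/2}\le2T\log2n .
\]
We conclude that $\sqrt{\Var\xi(A)}\le\sqrt v+2T\log2n$. For $t\le2\sqrt L$, \eqref{eq:tail} also gives
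\[
\Prob\big[\,|\xi(A)-\Ex\xi(A)|>t\sqrt v+4L/\beta_0+3T\log2n\,\big]\le2e^{-t^2/2}+3e^{-8L}\le3e^{-t^2/2}.
\]
Since $wL=\kappa\varepsilon$, both $L/\beta_0$ and $T\log2n$ are at most $\varepsilon$ times a constant depending only on $\delta$. Enlarging $C_\delta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}
Let $\Pi=\mathbf 1\{|P-\lambda_k(P)|\le g\}$, which has rank $d$. Let $x$ be a unit vector in the span of the eigenvectors of $P$ with indices $k,\dots,n$, and put $s=\|x-\Pi x\|$. Then
\[
\langle Px,x\rangle\le\lambda_k(P)-gs^2,\qquad\langle Ex,x\rangle\le\|\Pi E\Pi\|+2s\|E\| .
\]
Maximize the sum over $s$ and use the min-max principle. Together with the same argument for $(-P,-E)$, this gives
\begin{equation}\label{eq:shift}
|\lambda_k(A)-\lambda_k(P)|\le\|\Pi E\Pi\|+\|E\|^2/g .
\end{equation}
Applying this to $P\oplus(-P)$ and $E\oplus(-E)$ gives the same inequality for singular values, with $\Pi=\mathbf 1\{||P|-\lambda|\le g\}$.

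In both cases $\Pi\preceq4P^2/\lambda^2$, so $\Pi_{jj}\le4\mu$. The independent summands of $\Pi E\Pi=\sum_{i\le j}E_{ij}\Pi V_{ij}\Pi$ thus have norm at most $8\mu$. For a unit vector $x\in\ran\Pi$,
\[
\sum_{i\le j}q_{ij}\|\Pi V_{ij}x\|^2\le2\sum_ix_i^2\sum_jP_{ij}\Pi_{jj}\le2\min\{pd,4\Delta\mu\}.
\]
By (III),
\[
\Ex\|\Pi E\Pi\|\le C\sqrt{p\min\{d,\Delta^2/\lambda^2\}\log2d}+C\mu\log2d .
\]
By \eqref{eq:par} and (I), we have $\mu\log2d\le\Delta/\lambda\le\Delta/g$ and $\Ex\|E\|^2\le C\Delta$. Taking expectations in \eqref{eq:shift} completes the proof. \qed

\subsection{Proof of Corollaries \ref{cor:strong} and \ref{cor:var}}
For Corollary \ref{cor:strong}, take $L=\max\{\log n,t^2\}\le\Delta/K$ and $g=\lambda/2$. For large $K$, hypothesis \eqref{eq:hyp} holds and $C_\delta\varepsilon\le C_\delta p/(c^3K)\le\delta p$.

For Corollary \ref{cor:var}, take $L=\log n$. For each fixed $\delta$, hypothesis \eqref{eq:hyp} eventually holds, and each of the three conditions implies $\varepsilon=o(\sqrt p)$. Hence $\Var\lambda_k(A)\le2q+\delta p+o(p)$, and $\delta$ is arbitrary. \qed

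\end{document}
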